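\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Radv}{R^{\mathrm{adv}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Arbitrary Predictors under $\ell_\infty$ and $\ell_2$ Adversarial Attacks:\\ A Sharp Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare adversarial attacks in different norms without any assumption on the form of the predictor. Suppose that the $m$ input features carry Gaussian noise that is large compared with $\delta$, and that the coordinate axes are in random position relative to the predictor. We prove that, as $m$ grows, an $\ell_\infty$ attack of radius $\delta$ is at least as strong as an $\ell_2$ attack of radius $\sqrt{2m/(\pi e)}\,\delta$ and at most as strong as one of radius $\sqrt{2m/\pi}\,\delta$. This holds for every measurable predictor, outside an event of exponentially small probability, and both constants are optimal. The theorem covers a wide class of norms, for which the two radii are the volume radius and half the mean width of the set of allowed perturbations. Thus the Euclidean adversary is the weakest one of its volume, and linear predictors are those most affected by a change of norm. As a consequence, every rotation-equivariant learner, including gradient descent on fully connected networks of any size, needs of order $m^2$ samples to become $\ell_\infty$-robust on a linear problem with one relevant feature, although of order $m$ samples suffice for accuracy.
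\end{abstract}

\section{Introduction}

Whether a model is robust depends on the norm that constrains the adversary. The two usual choices, $\ell_2$ and $\ell_\infty$, have very different unit balls in high dimension. It is therefore natural to ask what robustness in one of them says about the other.

Ribeiro and Sch\"on~\cite{rs} studied this question for overparameterized linear regression. They found that additional features can help against an $\ell_2$ adversary while hurting against an $\ell_\infty$ adversary. Their explanation is that the fitted coefficients satisfy $\|\hat\beta\|_1\approx0.8\sqrt m\,\|\hat\beta\|_2$, a relation they supported with a conjecture on random projections. Under this relation an $\ell_\infty$ attack is just a much larger $\ell_2$ attack. For a vector with uniformly random direction, the constant is $\sqrt{2/\pi}$.

This reasoning depends on the equality case of H\"older's inequality and, as they note, it yields no lower bound for nonlinear models. There is also reason to doubt the conclusion for such models. Araujo et al.~\cite{araujo} calibrate the two attacks by giving the ball and the cube the same volume, and show that the two sets then have exponentially small overlap. A general predictor can behave in unrelated ways on two almost disjoint sets.

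We show that it cannot do so at a typical input, unless it is aligned with the coordinate axes. The equal-volume radius and the radius of the linear theory turn out to be the two ends of the range of possible behavior.

\subsection*{Contributions}
\begin{enumerate}
\item In Section~\ref{sec:main} we state a \emph{sharp two-sided comparison of attacks that holds for every measurable predictor}. In random coordinates, the strength of an $\ell_\infty$ attack of radius $\delta$ lies between that of $\ell_2$ attacks of radii
\[
\sqrt{2m/(\pi e)}\,\delta\approx0.48\sqrt m\,\delta\qquad\text{and}\qquad\sqrt{2m/\pi}\,\delta\approx0.80\sqrt m\,\delta .
\]
No smoothness is assumed, and the adversary must respect its constraint exactly. The result applies to other norms as well.
\item The proof has two independent parts.
\begin{enumerate}
\item Section~\ref{sec:upper} proves the upper bound through an explicit inequality for Lipschitz functions.
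\item Section~\ref{sec:lower} proves the lower bound, which is the main difficulty. A deformation of the attack set into a ball produces exponentially many perturbations that are nearly admissible. A martingale argument then produces one that is exactly admissible.
\end{enumerate}
\item In Section~\ref{sec:training} we show that \emph{irrelevant features are a source of $\ell_\infty$ brittleness for every rotation-equivariant learner}, until the number of samples is quadratic in the number of features.
\end{enumerate}

\section{Problem formulation}

Let $(x,y)\in\R^m\times\R$ be a test point and let $f:\R^m\to\R$ be a Borel function. The adversary chooses a perturbation in a symmetric convex body $K\subset\R^m$, and the \emph{adversarial risk} is
\[
\Radv_K(f)=\E\sup_{\Delta\in K}\big(y-f(x+\Delta)\big)^2 .
\]
Such suprema are universally measurable. When $K$ is the $\ell_p$ ball of radius $\delta$ we write $\Radv_p(f;\delta)$. We denote the Euclidean norm by $|\cdot|$, its unit ball by $B$, and a standard Gaussian vector by $g$.

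We assume that the input has \emph{noise level} $\tau$, meaning that
\begin{equation}\label{eq:noise}
x=\bar x+\tau g,\qquad g\text{ independent of }\bar x .
\end{equation}
The law of $\bar x$ is arbitrary, and so is the dependence of $y$ on $x$. The weak feature model, the latent space model and the Gaussian isotropic model of~\cite{rs} all have this form.

To put the attack in random position we replace $K$ by $OK$, where $O$ is Haar distributed on $SO(m)$ and independent of $(x,y)$. Section~\ref{sec:training} explains how this randomness arises from the symmetry of a learning algorithm.

Two radii describe the size of $K$:
\[
v(K)=\Big(\frac{\vol K}{\vol B}\Big)^{1/m},\qquad w(K)=\E\max_{k\in K}u\cdot k ,
\]
where $u$ is uniform on the unit sphere. They are the volume radius and half the mean width. Urysohn's inequality states that $v(K)\le w(K)$. For the cube $K=[-\delta,\delta]^m$,
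\begin{equation}\label{eq:cube}
v(K)=(1+o(1))\sqrt{\tfrac{2m}{\pi e}}\,\delta,\qquad w(K)=(1+o(1))\sqrt{\tfrac{2m}{\pi}}\,\delta .
\end{equation}

We call a family of symmetric convex bodies, of varying dimensions, \emph{regular} if:
\begin{enumerate}
\item[(i)] there is $\rho\ge1$ such that $K\subset\rho\,v(K)B$ for every $K$ in the family;
\item[(ii)] for every $\gamma>0$ there is $\theta>0$ such that $\Prob\big(\theta\,v(K)\,g/\sqrt m\in K\big)\ge e^{-\gamma m}$ for every $K$ in the family.
\end{enumerate}
These scale-invariant conditions exclude very long and very thin bodies. The $\ell_p$ balls with $2\le p\le\infty$ form a regular family, since the unit $\ell_p$ ball contains $m^{-1/p}[-1,1]^m$ and is contained in $m^{1/2-1/p}B$. So do ellipsoids of bounded condition number.

\section{Adversarial risk of arbitrary predictors}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix a regular family and $\eps\in(0,1)$. There are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $x$ satisfy~\eqref{eq:noise}, and let $K\subset\R^m$ belong to the family, with $v(K)\le c\tau\sqrt m$. Then for every Borel function $f:\R^m\to\R$, with probability at least $1-e^{-cm}$ over $x$ and $O$,
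\begin{equation}\label{eq:main}
\sup_{|\Delta|\le(1-\eps)v(K)}f(x+\Delta)\ \le\ \sup_{\Delta\in OK}f(x+\Delta)\ \le\ \sup_{|\Delta|\le(1+\eps)w(K)}f(x+\Delta).
\end{equation}
\end{theorem}

For the cube, the condition on $K$ says only that $\delta$ is at most a small constant times $\tau$.

\begin{corollary}\label{cor:risk}
Under the same assumptions,
\[
\Radv_2\big(f;(1-\eps)v(K)\big)-\iota\ \le\ \E_O\Radv_{OK}(f)\ \le\ \Radv_2\big(f;(1+\eps)w(K)\big)+\iota ,
\]
whenever $\iota^2=2e^{-cm}\,\E\sup_{|\Delta|\le\rho v(K)}(y-f(x+\Delta))^4$ is finite.
\end{corollary}

\begin{proof}
Over any set of perturbations, $\sup|y-f|=\max(\sup f-y,\ y+\sup(-f))$. Apply Theorem~\ref{thm:main} to $f$ and $-f$. Outside an event of probability $2e^{-cm}$, the three adversarial errors are ordered for every $y$. On that event use the Cauchy--Schwarz inequality.
\end{proof}

For a classifier, one applies Theorem~\ref{thm:main} to the indicator of each decision region.

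\subsection{Two examples: both radii are optimal}

\emph{Linear predictors.} For $f(x)=\beta\cdot x$, the middle term of~\eqref{eq:main} is $f(x)+\max_{k\in K}\beta\cdot Ok$. By concentration on the sphere and (i), this is $f(x)+(1+o(1))w(K)|\beta|$ with probability tending to one. So the radius $w(K)$ cannot be reduced by any constant factor.

\emph{Scattered errors.} Let $A$ be a Poisson process of intensity $(1+\eps)^{-m/2}/\vol K$. It meets $x+OK$ with probability at most $(1+\eps)^{-m/2}$. It misses $x+(1+\eps)v(K)B$ with probability $\exp(-(1+\eps)^{m/2})$. Hence, for some fixed realization and $f=1_A$, with probability tending to one the supremum over $OK$ is $0$ while the supremum over $(1+\eps)v(K)B$ is $1$. So the radius $v(K)$ cannot be increased.

The noise assumption cannot be dropped. If $x$ is deterministic and $f$ is the indicator of one point, a randomly rotated cube finds that point only at distances up to about $\delta\sqrt{m/(2\log m)}$.

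\subsection{Preliminaries}\label{sec:prelim}

For any $L\le\tau$ we can split off an independent term $Lg$ from the noise in~\eqref{eq:noise}, condition on the rest, and translate $f$. After scaling $v(K)$ to be of order $\sqrt m$, it is therefore enough to prove each half of~\eqref{eq:main} for
\[
x\sim\N(0,L^2I),\qquad\text{with a constant $L$ of our choice.}
\]
Terms $o(1)$ refer to $m\to\infty$ with all constants fixed, and are uniform in the sets and functions involved. We write $d_A(x)=\dist(x,A)$. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$.

We use concentration for Gaussian and Haar measure~\cite{meckes} in the following form. If $F(x,O)$ is $\rho$-Lipschitz in $x$ and $\rho\sqrt m$-Lipschitz in $O$ for the Frobenius norm, then
\begin{equation}\label{eq:conc}
\Prob(|F-\E F|\ge t)\le4e^{-c(\rho,L)t^2}.
\end{equation}

Let $z\wedge p=(z_ip_j-z_jp_i)_{i<j}$, so that $(z\wedge p)\cdot(z'\wedge p')=(z\cdot z')(p\cdot p')-(z\cdot p')(z'\cdot p)$. The infinitesimal rotations $\Omega_{ij}=z_i\partial_j-z_j\partial_i$ satisfy
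\begin{equation}\label{eq:casimir}
(\Omega_{ij}V)_{i<j}=z\wedge\nabla V,\qquad \sum_{i<j}\Omega_{ij}^2V=|z|^2\tr\nabla^2V-z^{\mathsf T}\nabla^2V\,z-(m-1)\,z\cdot\nabla V .
\end{equation}
The derivative of a function of $O$ along an infinitesimal rotation has Haar mean zero. We write $\av{\cdot}$ for a weighted average over a finite set. For vectors, $\Var$ and $\Cov$ are summed over coordinates.

\section{Upper bound: the mean width}\label{sec:upper}

The next proposition says that, up to a term that vanishes with large noise, no Lipschitz function gains more from the attack than a linear one.

\begin{proposition}\label{prop:upper}
Let $m\ge3$, let $f$ be $1$-Lipschitz, let $K\subset rB$ be compact and nonempty, and let $x\sim\N(0,L^2I)$. With $G=\E\max_{k\in K}g\cdot k$,
\[
\E\max_{k\in K}f(x+Ok)-\E f(x)\le\frac{G}{\sqrt{m-2}}+\frac{r^2\sqrt m}{2(m-2)L}.
\]
\end{proposition}

\begin{proof}
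By approximation, assume that $K$ is finite and that $f$ is smooth with bounded Hessian. For $\lambda>0$ and $\theta,t\ge0$ put
\[
\Psi(\theta,t)=\lambda^{-1}\,\E\log\sum_{k\in K}\exp\big(\lambda f(x+\theta Ok)+\lambda\sqrt t\,g\cdot k\big),
\]
where $g$ is independent of $(x,O)$. Let $\av\cdot$, $\Var$ and $\Cov$ refer to weights proportional to the summands. Write $z=Ok$, let $p$ and $M$ be the gradient and Hessian of $f$ at $x+\theta z$, and set $b=|z|^2p-2(z\cdot p)z$. For $\theta>0$,
\begin{align*}
\partial_\theta^2\Psi&=\E\big[\av{z^{\mathsf T}Mz}+\lambda\Var(z\cdot p)\big],\qquad 2\partial_t\Psi=\lambda\,\E\Var(z),\\
(m-1)\theta^{-1}\partial_\theta\Psi&=\E\big[\av{|z|^2\tr M-z^{\mathsf T}Mz}+\lambda\Var(z\wedge p)\big],\\
\dv_x\av b&=\av{|z|^2\tr M-2z^{\mathsf T}Mz}+\lambda\Cov(b,p).
\end{align*}
The second line follows from~\eqref{eq:casimir} and Haar invariance. Since $|b|\le r^2$, Gaussian integration by parts gives $\E\dv_x\av b=L^{-2}\E\,x\cdot\av b\le e_0:=r^2\sqrt m/L$.

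For two triples $(z,p,b)$ and $(z',p',b')$, and $q=z-z'$, expanding both sides shows that
\[
|z\wedge p-z'\wedge p'|^2-(b-b')\cdot(p-p')-(z\cdot p-z'\cdot p')^2=|q|^2\,p\cdot p'-2(q\cdot p)(q\cdot p').
\]
The right side is $|q|^2$ times the inner product of $p$ with a reflection of $p'$, so it is at most $|q|^2$. Averaging gives $\Var(z\wedge p)-\Cov(b,p)-\Var(z\cdot p)\le\Var(z)$. Therefore
\[
\mathcal D\Psi\le e_0,\qquad\text{where }\mathcal D=(m-1)\theta^{-1}\partial_\theta-\partial_\theta^2-2\partial_t .
\]

Let $\omega=t+\theta^2/(m-2)$, so that $\mathcal D\omega=0$ and $\mathcal D\sqrt\omega>0$ for $\theta>0$. For $\zeta>0$ put
\[
S=\E f(x)+\lambda^{-1}\log\#K+(G+\zeta)\sqrt\omega+\zeta\omega+\frac{e_0\theta^2}{2(m-2)} .
\]
Then $\mathcal D(\Psi-S)<0$ for $\theta>0$. Also $\Psi\le\E f(x)+\lambda^{-1}\log\#K+r\theta+G\sqrt t$. So $\Psi-S$ attains its maximum on the quadrant and is nonpositive at $\theta=0$. A maximum with $\theta>0$ would have $\mathcal D(\Psi-S)\ge0$, which is impossible. Hence $\Psi(1,0)\le S(1,0)$. Let $\zeta\to0$ and $\lambda\to\infty$.
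\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Scale so that $v(K)=\sqrt m\le w:=w(K)$, and take $L=4\rho^2/\eps$. Let $A$ be a set with $\E d_A(x)\ge(1+\eps/2)w$. Proposition~\ref{prop:upper} for $-d_A$ gives $\E\min_{k\in K}d_A(x+Ok)\ge\eps w/4$ when $m$ is large. By~\eqref{eq:conc}, $x+OK$ meets $A$ with probability at most $e^{-cm}$. If instead $\E d_A(x)<(1+\eps/2)w$, then $x+(1+\eps)wB$ misses $A$ with probability at most $e^{-cm}$.

Apply this to the sets $A=\{f>t\}$. Within each of the two cases the exceptional events are nested in $t$, so their union obeys the same bound. Outside the two unions, the ball meets every set $\{f>t\}$ that $x+OK$ meets.
\end{proof}

\section{Lower bound: the volume}\label{sec:lower}

In this section $\eta\in(0,1/10]$ and $s=\eta^2/100$. The symmetric convex body $K$ and the finite set $A$ satisfy
\begin{equation}\label{eq:standing}
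v(K)=\sqrt m,\quad K\subset\rho\sqrt mB,\quad A\text{ is $\eta\sqrt m$-separated},\quad\E d_A(x)\le(1-5\eta)\sqrt m ,
\end{equation}
where $x\sim\N(0,L^2I)$. Put $z_a=O(x-a)$ for $a\in A$. The aim is to find some $z_a$ in a slight dilate of $K$. We first find many that are close to $K$.

\begin{proposition}[Many near misses]\label{prop:near}
For every $\eps_1>0$ there are $L$, $c$ and $m_0$, depending only on $\rho,\eta,\eps_1$, such that the following holds under~\eqref{eq:standing} for $m\ge m_0$. With probability at least $1-e^{-cm}$, at least $e^{sm}$ points $a\in A$ satisfy $\dist(z_a,K)\le\eps_1\sqrt m$.
\end{proposition}

The proof follows the quantity
\[
F(V)=\E\log\sum_{a\in A}e^{-V(z_a)}
\]
along a sequence of convex penalties $V$. The first one penalizes the distance to $K$, and the last one is small on average on a Euclidean ball. The next lemma, proved in the appendix, shows that this ball contains many points of $A$.

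\begin{lemma}\label{lem:count}
Under~\eqref{eq:standing} with $L\ge8$, with probability $1-o(1)$ at least $e^{3sm}$ points of $A$ lie within distance $(1-2\eta)\sqrt m$ of $x$.
\end{lemma}

\subsection{An inequality for the dominant points}

Call $V\ge0$ \emph{$\Lambda$-admissible} if it is even, convex and $C^2$, with $\nabla^2V\preceq\Lambda I$ and
\[
|z|^2/\Lambda-\Lambda m\le V(z)\le\Lambda(m+|z|^2).
\]
With $p=\nabla V(z)$, define
\[
D=\frac{|z|^2}m,\qquad W=\frac{z\cdot p}m,\qquad P=\frac{|p|^2}m,\qquad H=\frac{\tr\nabla^2V(z)}m .
\]
Since $\nabla V(0)=0$, convexity and the Hessian bound give $P\le\Lambda W\le\Lambda^2D$. The following lemma says, in an averaged form, that $HW\ge P$ at the points that dominate $F(V)$.

\begin{lemma}\label{lem:contact}
Given $\Lambda$ and $\eta$ there is $D_0$ such that the following holds for every $\zeta>0$, once $L$ and then $m$ are large enough. Assume~\eqref{eq:standing} and let $V$ be $\Lambda$-admissible. There is a random function $\xi$ on $\R^m$, independent of $(x,O)$, with $\E\xi(z)=0$ and $\E e^{\xi(z)}\le C(\Lambda,\eta,\zeta)$, such that the average over $A$ with weights proportional to $e^{-V(z_a)+\xi(z_a)}$ satisfies
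\[
\E\av D\le D_0+1,\qquad\E\av{H+jW-2\sqrt{jP}}\ge-\zeta\quad\text{for all }j\in[0,\Lambda].
\]
\end{lemma}

The function $\xi$ comes from Talagrand's positivity principle, in the form proved by Panchenko.

\begin{lemma}[{\cite[Theorem 1]{panchenko}}]\label{lem:pos}
For every $\eps'>0$ there is $v\ge1$ with the following property. Let $\nu$ be any probability measure on the unit sphere of any $\R^N$. Let $\Gamma(u)=v\sum_{k\ge1}2^{-k}t_k\,G_k\cdot u^{\otimes k}$, where the $t_k$ are uniform on $[0,1]$, the $G_k$ are standard Gaussian tensors, and all are independent. If $u,u'$ are independent samples from the measure proportional to $e^\Gamma\nu$, then $\Prob(u\cdot u'\le-\eps')\le\eps'$, the probability being also over $\Gamma$.
\end{lemma}

We truncate the series at an index that depends only on $\eps'$, so that $\Gamma$ is a polynomial and the bound becomes $2\eps'$. This is possible by Pinsker's inequality: the expected relative entropy between the two tilted measures is at most half the variance of the omitted terms.

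\begin{proof}[Proof of Lemma~\ref{lem:contact}]
\emph{Step 1: tails.} Let $\av\cdot_0$ be the average with $\xi=0$. By separation, at most $(1+2k/\eta)^m$ points have $|z_a|\le k\sqrt m$. Thus $\sum_ae^{-|z_a|^2/(2\Lambda)}\le e^{Cm}$, and admissibility gives
\[
\av{1\{D\ge t\}}_0\le\exp\big(Cm+\Lambda d_A(x)^2-tm/(2\Lambda)\big),\qquad C=C(\Lambda,\eta).
\]
Together with~\eqref{eq:conc} for $d_A$, this yields $D_0=D_0(\Lambda,\eta)$ such that
\begin{equation}\label{eq:tail}
\E\av{(1+D)1\{D>D_0\}}_0=o(1).
\end{equation}
Fix a small $\eps_0>0$. Let $\vartheta\in[0,1]$ be a smooth function of $(D,P)$ that equals $1$ on $\{D\le D_0,\ P\ge2\eps_0\}$ and vanishes outside $\{D\le D_0+1,\ P\ge\eps_0\}$. Put
\[
D_\perp=D-W^2/P,\qquad\chi=\vartheta P/W^2,\qquad\psi=\chi D_\perp .
\]
On the support of $\vartheta$ we have $W\ge\eps_0/\Lambda$. Hence $\chi$ and $\psi$ are bounded, and their gradients in $z$ are $O(m^{-1/2})$.

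\emph{Step 2: pairs of points.} For two points $z,z'$ with gradients $p,p'$, put
\[
P_\times=p\cdot p'/m,\qquad\kappa=(z\wedge p)\cdot(z'\wedge p')/m^2 .
\]
Consider the following real or complex vectors depending on $z$:
\[
\big(p/\sqrt m,\ 1/k\big)\ \ (k\ge1),\qquad\big((z+\mathrm ip)/\sqrt m,\ 1\big),\qquad1+\mathrm iD,\qquad1+\mathrm iW,\qquad1+\mathrm iP .
\]
Normalize them to unit length, take all their tensor powers, and regard the results as real unit vectors $u_1(z),u_2(z),\dots$. We claim that
\begin{equation}\label{eq:pair}
P>0\ \text{ and }\ u_l(z)\cdot u_l(z')\ge0\text{ for all }l\quad\Longrightarrow\quad\kappa\le D_\perp P_\times .
\end{equation}
A complex number all of whose powers have nonnegative real part is real. So the hypothesis forces $P_\times\ge0$, $z\cdot p'=z'\cdot p$, and equality of $(D,W,P)$ at the two points. The vectors $\tilde z=z-(W/P)p$ and $\tilde z'=z'-(W/P)p'$ then have squared length $mD_\perp$, and
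\[
m^2\kappa=(\tilde z\wedge p)\cdot(\tilde z'\wedge p')=(\tilde z\cdot\tilde z')(p\cdot p')-(\tilde z\cdot p')^2\le m^2D_\perp P_\times .
\]
This proves~\eqref{eq:pair}, for any four vectors $z,p,z',p'$.

All quantities in~\eqref{eq:pair} are continuous functions of the Gram matrix of $(z,p,z',p')/\sqrt m$. This matrix stays in a fixed compact set when both points have $D\le D_0+1$ and $P(z)\ge\eps_0$. By compactness, for each $\zeta'>0$ there are $l_0$ and $\eps'>0$, independent of $m$ and $V$, such that in this region
\[
u_l(z)\cdot u_l(z')>-\eps'\text{ for all }l\le l_0\quad\Longrightarrow\quad\kappa\le D_\perp P_\times+\zeta' .
\]
We may assume that $2l_0\eps'\le\zeta'$.

\emph{Step 3: the perturbation.} Let $\xi=\sum_{l\le l_0}\Gamma_l\circ u_l$, where the $\Gamma_l$ are independent truncated polynomials from Lemma~\ref{lem:pos}. Given the uniform coefficients, $\xi$ is a centered Gaussian process whose variance is bounded independently of $m$. The Jacobian of $u_l$ has operator norm $O(\sqrt{(1+D)/m})$ and rank at most $m$, so $\E|\nabla\xi(z)|^2=O(1+D)$.

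For any $X\ge0$, possibly depending on $\xi$, the Jensen and Cauchy--Schwarz inequalities give
\[
\E_\xi\av X\le\E_\xi\big[\av{Xe^\xi}_0\av{e^{-\xi}}_0\big]\le O(1)\av{(\E_\xi X^2)^{1/2}}_0 .
\]
Hence~\eqref{eq:tail} also holds for $\av\cdot$, which gives $\E\av D\le D_0+1$. It also follows that $\E\av{(1+\sqrt D)|\nabla\xi|}=O(1)$.

Let $z,z'$ be independent samples from the weights, and evaluate $\chi,\psi,D_\perp,P$ at $z$. Apply Lemma~\ref{lem:pos} to each $\Gamma_l$, conditionally on everything else. Since $\chi|D_\perp P_\times-\kappa|\le C(1+D(z'))$, Step 2 gives
\begin{equation}\label{eq:replica}
\E\av{\chi\,(D_\perp P_\times-\kappa)}\ge-C\zeta'-o(1),\qquad C=C(\Lambda,\eta,\eps_0).
\end{equation}

\emph{Step 4: integration by parts.} Let $\tilde p=p-\nabla\xi$. The divergence in $x$ of $O^{\mathsf T}\av{\psi p}$ is $\av{\dv(\psi p)}-\Cov(\psi p,\tilde p)$. Its mean is $O(m/L)$ by Gaussian integration by parts, because $|\psi p|=O(\sqrt m)$. Dividing by $m$,
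\begin{equation}\label{eq:trans}
\E\av{\psi H}=\E\av{\psi\,(P-P_\times)}+O(1/L)+o(1).
\end{equation}
Next, differentiate $\av{\chi\,\Omega_{ij}V}$ along the rotation $\Omega_{ij}$ and sum over $i<j$. Haar invariance gives
\[
\E\sum_{i<j}\av{\Omega_{ij}(\chi\,\Omega_{ij}V)}=\E\Cov(\chi\,z\wedge p,\ z\wedge\tilde p).
\]
Use~\eqref{eq:casimir} and $|z\wedge p|^2=m^2D_\perp P$. The terms with $\nabla\chi$ or $z^{\mathsf T}\nabla^2Vz$ are $O(m)$, and those with $\nabla\xi$ are $O(m^{3/2})$. Dividing by $m^2$,
\begin{equation}\label{eq:rot}
\E\av{\chi\,(DH-W)}=\E\av{\chi\,(D_\perp P-\kappa)}+o(1).
\end{equation}
Subtract~\eqref{eq:trans} from~\eqref{eq:rot} and apply~\eqref{eq:replica}:
\[
\E\av{\vartheta\,(H-P/W)}\ge-C\zeta'-O(1/L)-o(1).
\]
Finally, $H+jW-2\sqrt{jP}$ is at least $H-P/W$, and it is also at least $-2\sqrt{\Lambda P}$. Use the first bound with weight $\vartheta$ and the second with weight $1-\vartheta$. By~\eqref{eq:tail}, the latter contributes at least $-2\sqrt{2\Lambda\eps_0}-o(1)$. Choose $\eps_0$ small, then $\zeta'$ small, then $L$ large.
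\end{proof}

\subsection{Deforming the attack set into a ball}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
By separation, $\sum_ae^{-\dist(z_a,K)^2}\le e^{C_1m}$ for some $C_1=C_1(\rho,\eta)$. Choose $\lambda$ with $(\lambda-1)\eps_1^2/4\ge C_1$. Then choose $0<t_0<T$ with
\[
2\lambda t_0\le s/2,\qquad\sqrt{2T/(2T+\rho^2)}\ge1-\eta .
\]
Divide $[t_0,T]$ into $N$ steps $t_i=t_0+ih$, where $h$ is a small constant. The implied constants below do not depend on $h$, $L$ or $m$. In this proof $\Delta$ denotes the Laplacian.

\emph{Step 1: heat flow.} Let $Y$ be uniform on $K$, and let $Y_t=Y+\sqrt{2t}\,g$ have density $e^{-\phi_t}$. Then $\phi_t$ is convex and $\nabla^2\phi_t\preceq I/(2t)$. The normalized Fisher information $J_t=\E|\nabla\phi_t(Y_t)|^2/m$ is nonincreasing and at most $1/(2t)$.

By de Bruijn's identity~\cite{stam}, $mJ_t$ is the derivative of the entropy of $Y_t$. This entropy is at least $\log\vol K=\frac m2(\log(2\pi e)+o(1))$, and at time $T$ it is at most $\frac m2\log(2\pi e(2T+\rho^2))$. Hence
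\begin{equation}\label{eq:scale}
a_i:=\exp\Big(h\sum_{k<i}J_{t_k}\Big)\le(1+o(1))\,e^{h/(2t_0)}\sqrt{2T+\rho^2}.
\end{equation}
The Brascamp--Lieb inequality~\cite{bl} states that $\Var X\le\E[\nabla X^{\mathsf T}(\nabla^2\phi_t)^{-1}\nabla X]$ under the law of $Y_t$. For $X=|\nabla\phi_t|^2$ it gives $\Var X\le2mJ_t/t$, and so
\begin{equation}\label{eq:score}
\E\big(|\nabla\phi_t(Y_t)|-\sqrt{mJ_t}\big)^2\le2/t .
\end{equation}

\emph{Step 2: the penalties.} Start from $U_0=\lambda\dist(\cdot,K)^2$. With $r_i=2h\sqrt{mJ_{t_i}}$ and an independent standard exponential variable $E$, define
\[
\tilde U_i(z)=\min_{|u|\le r_i}U_i(z+u),\qquad U_{i+1}(z)=\E\,\tilde U_i\big(z+\sqrt{2hE}\,g\big).
\]
Both operations preserve nonnegativity, evenness, convexity and the concavity of $U-\lambda|z|^2$. So all these functions have $2\lambda$-Lipschitz gradients. The second operation is the resolvent of the Laplacian. Thus $U_{i+1}$ is $C^2$ and $U_{i+1}-\tilde U_i=h\Delta U_{i+1}$.

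We have $\tilde U_i=U_i-r_i|\nabla U_i|+O(r_i^2)$. Also $\nabla\tilde U_i(z)=\nabla U_i(z+u)$ at a minimizing $u$, which gives $|\nabla U_{i+1}-\nabla U_i|=O(\sqrt{hm})$. Therefore, uniformly on $\R^m$,
\begin{equation}\label{eq:step}
U_{i+1}-U_i=h\big(\Delta U_{i+1}-2\sqrt{mJ_{t_i}}\,|\nabla U_{i+1}|\big)+O(h^{3/2}m).
\end{equation}

Put $V_i(z)=U_i(a_iz)$. We have $U_i(0)=O(m)$, and Jensen's inequality gives $U_i\ge\lambda\dist(\cdot,K+\sum_kr_kB)^2$, where $\sum_kr_k=O(\sqrt m)$. Hence $V_1,\dots,V_N$ are $\Lambda$-admissible for a constant $\Lambda$ that does not depend on $h$. We may also assume $j_i:=a_{i+1}^2J_{t_i}\le\Lambda$. Expand $U_i(a_{i+1}z)-U_i(a_iz)$ to first order and use~\eqref{eq:step}. With $H,W,P$ computed from $V_{i+1}$, this gives
\begin{equation}\label{eq:Vstep}
V_{i+1}-V_i=\frac{hm}{a_{i+1}^2}\big(H+j_iW-2\sqrt{j_iP}\big)+O\big(h^{3/2}m(1+D)\big).
\end{equation}

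\emph{Step 3: comparing the first and last penalties.} Take $\xi$ and $\av\cdot$ from Lemma~\ref{lem:contact} for $V_{i+1}$. By Jensen's inequality, replacing any $V$ by $V-\xi$ changes $F(V)$ by an amount bounded independently of $m$. By Jensen's inequality again, and~\eqref{eq:Vstep},
\[
F(V_i-\xi)-F(V_{i+1}-\xi)=\E\log\av{e^{V_{i+1}-V_i}}\ge-\zeta hm-O(h^{3/2}m).
\]
Summing over $i$,
\begin{equation}\label{eq:mono}
F(V_0)\ge F(V_N)-\big(\zeta T+O(\sqrt h)+o(1)\big)m .
\end{equation}

\emph{Step 4: the last penalty is small on the ball.} Let $U=U_{i+1}$ and $t\in[t_i,t_{i+1}]$. Integration by parts and~\eqref{eq:score} give
\[
\frac{d}{dt}\E U(Y_t)=\E\Delta U(Y_t)=\E(\nabla\phi_t\cdot\nabla U)(Y_t)\le\sqrt{mJ_{t_i}}\;\E|\nabla U(Y_{t_i})|+O(\sqrt h\,m+\sqrt m).
\]
Use this once for the increment of $\E U(Y_t)$ over $[t_i,t_{i+1}]$, and once for the Laplacian in~\eqref{eq:step} evaluated at $Y_{t_i}$. The gradient terms cancel, so
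\[
\E U_{i+1}(Y_{t_{i+1}})\le\E U_i(Y_{t_i})+O(h^{3/2}m+h\sqrt m).
\]
Since $\E U_0(Y_{t_0})\le2\lambda t_0m$, it follows that $\E U_N(Y_T)\le(s/2+O(\sqrt h)+o(1))m$.

Write $g=|g|u$. Jensen's inequality in $Y$ and in $|g|$ shows that $\E U_N(\sqrt{2T}\,\E|g|\,u)\le\E U_N(Y_T)$. By~\eqref{eq:scale}, $\sqrt{2T}\,\E|g|/a_N\ge(1-2\eta)\sqrt m$ for small $h$ and large $m$. An even convex function is nondecreasing along rays. Hence
\[
\E_OV_N(Oz)\le\big(s/2+O(\sqrt h)+o(1)\big)m\qquad\text{whenever }|z|\le(1-2\eta)\sqrt m .
\]
Keep in $F(V_N)$ only the points provided by Lemma~\ref{lem:count}, and apply Jensen's inequality to their uniform average. On the exceptional event of that lemma keep the nearest point, which contributes at least $-o(m)$ in expectation. We obtain $F(V_N)\ge(5s/2-O(\sqrt h)-o(1))m$. Choose $h$ and $\zeta$ small, then $L$ large. By~\eqref{eq:mono}, $F(V_0)\ge2sm$ for large $m$.

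\emph{Step 5: conclusion.} The sum $\sum_ae^{-V_0(z_a)}$ never exceeds $e^{C_1m}$. So it exceeds $e^{3sm/2}$ with probability at least $s/(2C_1)$. By the choice of $\lambda$, the points with $\dist(z_a,K)>\eps_1\sqrt m/2$ contribute at most $1$ in total. Each other point contributes at most $1$.

Let $X$ be the $\lceil e^{sm}\rceil$-th smallest of the numbers $\dist(z_a,K)=\dist(x-a,O^{\mathsf T}K)$. We have shown that $\Prob(X\le\eps_1\sqrt m/2)\ge s/(2C_1)$. The function $X$ is $1$-Lipschitz in $x$ and $\rho\sqrt m$-Lipschitz in $O$. Hence~\eqref{eq:conc} gives $\Prob(X>\eps_1\sqrt m)\le e^{-cm}$.
\end{proof}

\subsection{From near misses to an admissible attack}

A point within $\eps_1\sqrt m$ of the cube can still have a coordinate of order $\sqrt m$. We cannot round it into the cube, because $f$ need not be continuous. Instead we hold back a little of the randomness in $x$ and $O$ and reveal it gradually.

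Let $Q_t$ be Brownian motion on $SO(m)$, started at the identity, with increments acting on the left and generator $\frac1{2m}\sum_{i<j}\Omega_{ij}^2$. Let $b_t$ be an independent standard Brownian motion in $\R^m$. For $z\in\R^m$ write $z(t)=Q_t(z+b_t)$.

\begin{lemma}\label{lem:hit}
There are $\alpha\in(0,1/2)$ and $C$, depending only on $\rho$ and $\eta$, with the following property. Let $S\subset(\rho+1)\sqrt mB$ be nonempty and $\eta\sqrt m$-separated, let $K'$ be a Borel set of positive volume, and let $0<\theta\le1/2$. Then
\[
\Prob\big(z(\theta^2)\notin K'\text{ for all }z\in S\big)\le C\Big(\sum_{z\in S}\Prob\big(z(\theta^2)\in K'\big)^{1/\alpha}\Big)^{-\alpha}+2e^{-m/2}.
\]
\end{lemma}

\begin{proof}
For $t<\theta^2$, the function $q(t,z)=\Prob(z(\theta^2-t)\in K')$ is smooth and positive. Each $M_z(t)=q(t,z(t))$ is a martingale, and it converges to $1\{z(\theta^2)\in K'\}$ as $t\to\theta^2$. By It\^o's formula,
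\[
dM_z=M_z\,\sigma_z\cdot d\mathcal W,\qquad\sigma_z=\big(p_z,\ z(t)\wedge p_z/\sqrt m\big),\qquad p_z=\nabla\log q(t,z(t)),
\]
with the same standard Brownian motion $\mathcal W$ for all $z$. Set
\[
\rho'=\rho+2,\qquad2\alpha=\Big(\frac{\eta}{7(1+\rho')^2}\Big)^2,\qquad Z=\sum_{z\in S}M_z^{1/\alpha},\qquad Z_*=2+\frac{8\rho'}\eta .
\]
Let $\av\cdot$ use the weights $M_z^{1/\alpha}/Z$. Stop when $Z\le Z_*$ or $|b_t|\ge\sqrt m$.

Before stopping, the points $z(t)$ are $\eta\sqrt m$-separated and lie in $\rho'\sqrt mB$. So at most $Z_*/2$ of them lie within $\eta\sqrt m/4$ of any given line. Each weight is at most $1/Z_*$, so these points carry at most half of the total weight. Apply this to the line through $\av{z(t)}$ in the direction $\bar p=\av p$. It gives the first inequality in
\[
\eta|\bar p|/6\le\Var\big(z(t)\wedge\bar p/\sqrt m\big)^{1/2}\le(1+\rho')\Var(\sigma)^{1/2}.
\]
The second is the triangle inequality. Consequently
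\[
\av{|\sigma|^2}^{1/2}\le(1+\rho')\big(|\bar p|+\Var(\sigma)^{1/2}\big)\le(2\alpha)^{-1/2}\Var(\sigma)^{1/2},
\]
that is, $|\av\sigma|^2\le(1-2\alpha)\av{|\sigma|^2}$.

By It\^o's formula, the drift of $Z^{-\alpha}$ is
\[
\frac{Z^{-\alpha}}{2\alpha}\Big((1+\alpha)|\av\sigma|^2-(1-\alpha)\av{|\sigma|^2}\Big)\le0 .
\]
So the stopped process is a supermartingale, and we stop with $Z\le Z_*$ with probability at most $(Z_*/Z(0))^\alpha$. We stop with $|b_t|\ge\sqrt m$ with probability at most $2\Prob(|g|\ge2\sqrt m)\le2e^{-m/2}$. If no point ends in $K'$, then $Z\to0$, and one of these two events occurs.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\eta=\eps/10$. Scale so that the attack set is $K'=(1+\eta)K$ with $v(K)=\sqrt m$. Then $(1-\eps)v(K')\le(1-9\eta)\sqrt m$. Take $\alpha$ from Lemma~\ref{lem:hit} and put $\gamma=\alpha s/6$. By (ii), choose $\theta\le\eta$ such that
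\begin{equation}\label{eq:small}
\Prob\big(3(\rho+1)\theta g\in\tfrac\eta2K\big)\ge e^{-\gamma m}.
\end{equation}
Put $\eps_1=\theta\sqrt\gamma$ and take $L$ from Proposition~\ref{prop:near}.

We first show that, for large $m$,
\begin{equation}\label{eq:q}
\dist(z,K)\le\eps_1\sqrt m\quad\Longrightarrow\quad\Prob\big(z(\theta^2)\in K'\big)\ge e^{-3\gamma m}.
\end{equation}
The vector $z(\theta^2)$ has the law of $z\cos\varphi+|z|u\sin\varphi+\theta g$. Here $\varphi,u,g$ are independent, $u$ is uniform on the unit sphere of $z^\perp$, and $\E\cos\varphi\ge1-\theta^2/2$ by~\eqref{eq:casimir}. With probability at least $1/2$ we have $\cos\varphi\ge1-\theta^2$, and then $\sin\varphi\le\sqrt2\theta$. Fix such a $\varphi$.

Write $u=g_\perp/|g_\perp|$, with $g_\perp$ standard Gaussian in $z^\perp$. By Anderson's inequality, \eqref{eq:small} remains true with $g_\perp$ in place of $g$. Also $\Prob(|g_\perp|<\sqrt m/2)\le e^{-m/10}$. Hence $|z|u\sin\varphi\in\frac\eta2K$ with probability at least $e^{-\gamma m}-e^{-m/10}$. Next, $z\cos\varphi\in K+k$ for some vector $k$ with $|k|\le\eps_1\sqrt m$. The Gaussian change of measure and the symmetry of $K$ give
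\[
\Prob\big(k+\theta g\in\tfrac\eta2K\big)\ge e^{-|k|^2/(2\theta^2)}\,\Prob\big(\theta g\in\tfrac\eta2K\big)\ge e^{-3\gamma m/2}.
\]
Since $K+\frac\eta2K+\frac\eta2K=K'$, this proves~\eqref{eq:q}.

Now let $x\sim\N(0,L^2I)$ and put $x_1=x+O^{\mathsf T}b_{\theta^2}$ and $O_1=Q_{\theta^2}O$. Then $x_1\sim\N(0,(L^2+\theta^2)I)$, the matrix $O_1$ is Haar distributed and independent of $x_1$, and $z_a(\theta^2)=O_1(x_1-a)$. By Section~\ref{sec:prelim}, it suffices to prove the bound for the input $x_1$ and the rotation $O_1^{\mathsf T}$.

Let $A'$ be any set with $\E d_{A'}(x_1)\le(1-8\eta)\sqrt m$. Then $\E d_{A'}(x)\le(1-7\eta)\sqrt m$. A large enough finite part $A$ of a maximal $\eta\sqrt m$-separated subset of $A'$ therefore satisfies~\eqref{eq:standing}. With probability $1-e^{-cm}$, Proposition~\ref{prop:near} provides a set $S$ of at least $e^{sm}$ points $z_a$ to which~\eqref{eq:q} applies. The sum in Lemma~\ref{lem:hit} is then at least $e^{sm-3\gamma m/\alpha}=e^{sm/2}$. After decreasing $c$, we conclude that $x_1+O_1^{\mathsf T}K'$ misses $A'$ with probability at most $e^{-cm}$.

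If instead $\E d_{A'}(x_1)>(1-8\eta)\sqrt m$, then by~\eqref{eq:conc} the ball of radius $(1-9\eta)\sqrt m$ around $x_1$ meets $A'$ with probability at most $e^{-cm}$. Apply the two cases to $A'=\{f>t\}$. As in Section~\ref{sec:upper}, the exceptional events are nested within each case. Outside their two unions, $x_1+O_1^{\mathsf T}K'$ meets every set $\{f>t\}$ that the ball meets.
\end{proof}

\section{Rotation-equivariant training}\label{sec:training}

A possibly randomized learner is \emph{rotation equivariant} if replacing each training input $x_i$ by $Ox_i$ changes the law of its output from that of $f$ to that of $f\circ O^{\mathsf T}$. Examples are the minimum-norm solution, ridge regression, $\ell_2$-adversarial training, and kernel methods with radial or inner-product kernels. Another is stochastic gradient descent on any network whose first layer is fully connected and has i.i.d.\ centered Gaussian initial weights~\cite{ng,li}.

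Suppose that the inputs of a learning problem are presented in a random orthonormal basis. This is the case in the latent space model of~\cite{rs} when the latent subspace is uniformly random. For an equivariant learner, an attack in $K$ on the rotated problem is an attack in $OK$ on the original one, with $O$ independent of the predictor. So Corollary~\ref{cor:risk} applies, with the radii in~\eqref{eq:cube}. Up to a factor $\sqrt e$ in the radius, the $\ell_\infty$-adversarial risk of the learner is determined by its $\ell_2$-adversarial risk.

Theorem~\ref{thm:main} also applies when the target is aligned with the axes, because the learner is still symmetric in the irrelevant features.

\begin{theorem}\label{thm:samples}
There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $m^{-1/2}\le\delta\le c$. Let $x\sim\N(0,I_m)$ and $y=r\,e_1\cdot x+\epsilon$, where $r>0$ and $\epsilon\sim\N(0,\sigma^2)$ is independent of $x$. If $f$ is produced from $n$ samples by a rotation-equivariant learner, then
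\[
\E\,\Radv_\infty(f;\delta)\ge\sigma^2+c\min\Big\{r^2,\ \frac{\delta^2\sigma^2m^2}n\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume $\sigma>0$. Put
\[
a=\tfrac1{20}\min\big\{1,\tfrac\sigma r\sqrt{m/n}\big\},\qquad\delta_2=\delta\sqrt m/3,\qquad b=\min\{1/4,\ a\delta_2/2\},\qquad t=rb/3 .
\]
For a unit vector $\theta$, call $(f,x)$ \emph{$\theta$-good} if $|f(x+\Delta)-r\theta\cdot x|\le t$ for all $\Delta\perp\theta$ with $|\Delta|\le\delta_2$. Let $q$ be the probability that this fails when the training labels are generated with $\theta$ in place of $e_1$. By equivariance, $q$ does not depend on $\theta$.

For $\theta=e_1$, the law of $(f,x)$ is invariant under rotations of the last $m-1$ coordinates. Condition on $f$ and $e_1\cdot x$, and apply Theorem~\ref{thm:main} with $\eps=1/4$ to $|f-re_1\cdot x|$ as a function of those coordinates. By~\eqref{eq:cube},
\begin{equation}\label{eq:transfer}
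q\le\Prob\Big(\sup_{\|\Delta\|_\infty\le\delta}|f(x+\Delta)-re_1\cdot x|>t\Big)+o(1).
\end{equation}

To bound $q$ from below, draw $\theta=(\sqrt{1-|u|^2},u)$ with $u$ uniform in the ball of radius $4a$ in $\R^{m-1}$. Given $f$, let $\theta'$ be an independent draw from the conditional law of $\theta$. Then $(\theta',f)$ has the same law as $(\theta,f)$. The mutual information between $\theta$ and $f$ is at most $nr^2\,\E|\theta-e_1|^2/(2\sigma^2)\le m/25$. Fano's inequality gives, for large $m$,
\[
\Prob(|\theta-\theta'|\le a)\le\frac{m/25+\log2}{(m-1)\log4}\le\frac1{20}.
\]
Outside this event, the angle $\varphi$ between $\theta$ and $\theta'$ satisfies $\sin\varphi\ge a/2$.

In that case choose a unit vector $e\perp\theta$ with $e\cdot\theta'=\sin\varphi$, and set
\[
x'=x+b\theta',\qquad\Delta=\frac b{\sin\varphi}\,e,\qquad\Delta'=\Delta-b\theta' .
\]
Then $x+\Delta=x'+\Delta'$, $\Delta\perp\theta$, $\Delta'\perp\theta'$ and $|\Delta'|\le|\Delta|\le\delta_2$. With conditional probability $1/2$ we have $\theta'\cdot x'-\theta\cdot x\ge b$. When this holds, $(f,x)$ is not $\theta$-good or $(f,x')$ is not $\theta'$-good, because $2t<rb$. Given $(f,\theta')$, the law of $x'$ is within $b/\sqrt{2\pi}\le1/10$ of that of $x$ in total variation. Thus $2q+\frac1{10}\ge\frac12-\frac1{20}$, and $q\ge1/6$.

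Averaging over the test noise $\epsilon$ inside the supremum, and using~\eqref{eq:transfer}, we get $\E\Radv_\infty(f;\delta)\ge\sigma^2+t^2/7$. Since $\delta^2m\ge1$, this is the claim.
\end{proof}

Least squares is equivariant and matches the term $\delta^2\sigma^2m^2/n$. For $n\ge2m+2$ its coefficients have mean squared error at most $2\sigma^2m/n$, so by~\cite[Lemma 1]{rs} its adversarial risk is $O(\sigma^2+\delta^2r^2+\delta^2\sigma^2m^2/n)$.

Fix $r$, $\sigma$ and a small $\delta$, and let $m\ll n\ll m^2$. The excess risk of least squares tends to zero, and the true regression function has adversarial risk at most $(\sigma+\delta r)^2$. Yet every equivariant learner has adversarial risk at least $\sigma^2+cr^2$. This brittleness does not come from a mismatch of scales, since $\delta$ is a small fixed fraction of the standard deviation of each feature.

\section{Discussion}

\subsection{Related work}

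\paragraph{Comparison of norms in linear models}
Besides~\cite{rs}, the constant $\sqrt{2/\pi}$ appears for random hyperplanes in~\cite{burfitt} and for randomly rotated linear predictors in~\cite{ranade}. The latter paper leaves the corresponding question for its nonlinear predictor unanalyzed. Dohmatob and Scetbon~\cite{ds} treat linear regression under attacks in general norms. For arbitrary predictors, the only earlier comparison we know of is the elementary one. The cube lies in the ball of radius $\sqrt m\,\delta$, and it contains a typical vector of length about $\delta\sqrt{m/(2\log m)}$. The ratio of these two radii is unbounded.

\paragraph{Robustness to several norms}
Tram\`er and Boneh~\cite{tramer} construct problems on which robustness in different norms is incompatible. Their examples are aligned with the axes. Araujo et al.~\cite{araujo} argue from the small overlap of the two balls that $\ell_\infty$ robustness guarantees nothing against $\ell_2$ attacks of the same volume. Theorem~\ref{thm:main} shows that in random position it does give a guarantee, precisely up to that volume.

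\paragraph{Equivariant learners}
Lower bounds on the standard risk of such learners for sparse targets are proved in~\cite{ng,warmuth}. For a linear target, these bounds vanish once $n\gg m$, which is where Theorem~\ref{thm:samples} is of interest. Schmidt et al.~\cite{schmidt} showed on Gaussian mixtures that $\ell_\infty$ robustness can require polynomially more data than accuracy, for all learners.

\paragraph{Geometry and methods}
The scattered-error example is a random covering in the spirit of Rogers~\cite{rogers}. Random lattices also cover efficiently with any convex body~\cite{orw}. In these results the set of centers is constructed, whereas in Theorem~\ref{thm:main} it is arbitrary. When the set is a subspace, removing the factor $\sqrt{\log m}$ is the idea of Kashin representations~\cite{lv}.

Proposition~\ref{prop:upper} is a counterpart, for rigid motions, of comparison inequalities for Gaussian matrices due to Gordon~\cite{gordon} and Khaoulani~\cite{khaoulani}. The use of heat flow and Fisher information follows proofs of the entropy power inequality~\cite{stam}. Making overlaps positive and symmetric by a small perturbation is an idea from spin glass theory~\cite{panchenko,vector}. Lemma~\ref{lem:hit} plays the role of the estimates for adding a constraint to a perceptron~\cite{talagrand,ns}, and it reveals randomness gradually, as in stochastic localization~\cite{eldan}.

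\subsection{Connections to neural networks}

The results need no linearization of the network and hold at every width and depth. Making an equivariant model larger can improve its $\ell_\infty$ robustness in random coordinates only by improving its $\ell_2$ robustness at a radius of order $\sqrt m\,\delta$. To avoid this, training must use the coordinate system, as lasso, $\ell_\infty$-adversarial training and convolutional architectures do. This is consistent with the experiments of~\cite{rs}, in which lasso and $\ell_\infty$-adversarial training behave differently from ridge regression and $\ell_2$-adversarial training.

\subsection{Limitations}

The constants $c$ and $m_0$ in the lower bound come from a compactness argument and are not explicit. The proof shows that an attack exists, but gives no efficient way to find it. We do not know whether condition (ii) on the attack set is needed.

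\section{Conclusion}

On noisy inputs, an attack set in random position acts on every predictor like a Euclidean ball whose radius lies between its volume radius and half its mean width. For the cube these radii differ by a factor $\sqrt e$, and both occur. The constant $0.8$ observed in linear regression is the largest possible over all predictors. The vulnerability to $\ell_\infty$ attacks that comes with many features is therefore not special to linear models or to interpolation. It affects every learner that ignores the coordinate system.

\appendices
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}

Let $g$ be independent of $x$, and put
\[
\mu=\sqrt{1-\eta^2/L^2},\qquad x'=\mu x+\eta g,\qquad g'=\mu g-\eta x/L^2 .
\]
Then $x'$ has the law of $x$, the vector $g'$ is standard Gaussian and independent of $x'$, and $g=\eta x'/L^2+\mu g'$. Let $a'$ be the point of $A$ nearest to $x'$. With probability $1-o(1)$,
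\[
|a'-x'|\le(1-4\eta)\sqrt m,\qquad|x'-x|\le2\eta\sqrt m,\qquad g\cdot(x'-x)\ge(\eta-o(1))m ,
\]
and, since $g'$ is independent of $a'-x'$,
\[
|g\cdot(a'-x')|\le\frac\eta{L^2}|x'|\,|a'-x'|+|g'\cdot(a'-x')|\le\Big(\frac\eta L+o(1)\Big)m .
\]
So, with probability $1-o(1)$, some $a\in A$ with $|a-x|\le(1-2\eta)\sqrt m$ satisfies $g\cdot(a-x)\ge\eta m/2$.

Given $x$, each point at that distance satisfies this inequality with probability at most $e^{-\eta^2m/8}$. By a union bound, the probability that there are fewer than $e^{3sm}$ such points is at most $o(1)+e^{3sm-\eta^2m/8}=o(1)$. \hfill$\square$

\end{document}
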